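# Neural Ensemble Sampling Beyond the Thompson Sampling Rate: A Square-Root Law for Memorized Perturbations

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much perturbation ensemble sampling needs in nonlinear contextual bandits. Existing analyses make the perturbation variance proportional to the dimension. We show that, up to logarithms, it suffices to take the square root of the number of times a member is drawn to act, however the members are trained.

This has two consequences. First, on a fixed set of $K$ arms, neural ensemble sampling that redraws its acting member rarely has regret $\widetilde O(\widetilde d^{3/4}\sqrt T)$, where $\widetilde d$ is the effective dimension. Sun, Wang and Xu proved $\widetilde O(\widetilde d^{3/2}\sqrt T)$ and asked whether ensemble sampling can reach $\widetilde O(\widetilde d\sqrt T)$. Our bound holds for all horizons at once, with $\widetilde O(\widetilde d)$ members and a network width independent of $T$. For linear bandits it is $\widetilde O((d\log K)^{3/4}\sqrt T)$.

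Second, we determine when the usual algorithm, which redraws in every round, works with every training procedure. Its regret is bounded by its own prediction error once the perturbation variance is about $\sqrt T$ and the ensemble size is about $\sqrt{T\min\{K,T\}}$. Both thresholds are tight up to logarithms.

## 1 Introduction

In a contextual bandit, an agent repeatedly chooses an arm and observes a noisy reward. When rewards are modeled by a neural network, confidence sets and posteriors are hard to compute. Ensemble sampling (Lu and Van Roy, 2017) instead trains several models on separately perturbed data and follows a randomly drawn one. The perturbations are *memorized*: each is sampled once and then kept.

Sun, Wang and Xu (2025) gave the first high-probability analysis for neural models. On a fixed set of $K$ arms, their Neural-ES has regret $\widetilde O(\widetilde d^{3/2}\sqrt T)$ with about $K\log T$ members. Their work leaves three problems.

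1. They ask whether ensemble sampling can reach the rate $\widetilde O(\widetilde d\sqrt T)$ of neural Thompson sampling.
2. Their width grows like $T^{13}$, which obstructs an anytime algorithm with a fixed architecture.
3. Their experiments use networks of width 20, which a tangent-kernel analysis does not cover.

A common difficulty is that the chosen arms depend on the reward noise, which biases the fitted models. The standard remedy is a confidence ellipsoid valid for every adaptive design. But ensemble sampling cannot produce every design. The acting member sees the noise only through its own perturbation, of variance $\sigma^2$, and it reveals only an arm. We prove that after $B$ draws the bias of any $1$-Lipschitz statistic of the noise is at most about $\sqrt{B\log K}/\sigma$. Optimism requires this to be below $\sigma$, so $\sigma^2\approx\sqrt{B\log K}$ suffices.

The main results are the following.

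- We prove this square-root law for memorized perturbations and arbitrary training (Theorem 1).
- We give Committed-ES, which makes only $\widetilde O(\widetilde d)$ draws and has regret $\widetilde O(\widetilde d^{3/4}\sqrt T)$. It needs no horizon or warm-up, discards no data, and uses one finite architecture forever (Theorem 2).
- For the usual per-round algorithm with prior functions, we bound regret by prediction error for any architecture and optimizer (Theorem 3). We show that the required variance and ensemble size are optimal up to logarithms (Theorem 4).

## 2 Related Work

**Randomized Exploration.** The standard bounds for linear Thompson sampling are $\widetilde O(d^{3/2}\sqrt T)$ and $\widetilde O(d\sqrt{T\log K})$ (Agrawal and Goyal, 2013). Hamidi and Bayati (2020) show that it can fail without variance inflation. Lee and Oh (2024) matched the first bound with ensemble sampling, and Janz, Akhavan and Szepesvári (2026) did so with $O(d\log T)$ members. Hwang and Oh (2026) matched the second by refreshing the ensemble. We know of no worst-case bound below these rates for greedy play on a Gaussian-perturbed least-squares fit to all the data.

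Additive prior functions are due to Osband, Aslanides and Cassirer (2018). Our episode rule combines rare switching (Abbasi-Yadkori et al., 2011), repeated pulls of one arm (Calandriello et al., 2022), and a growing limit on episode length (Ouyang et al., 2017).

**Neural Bandits.** NeuralUCB (Zhou et al., 2020) and NeuralTS (Zhang et al., 2021) attain $\widetilde O(\widetilde d\sqrt T)$ with width polynomial in $T$, and allow changing arm sets. Algorithms based on elimination and data splitting attain the smaller rate $\widetilde O((\widetilde dT)^{1/2})$ (Valko et al., 2013; Kassraie and Krause, 2022). We do not match that rate. Foster and Rakhlin (2020) reduce contextual bandits to regression by a different exploration rule. Ciosek et al. (2020) show that the error in fitting random priors is a conservative measure of uncertainty, whatever the learner.

**Adaptive Data Analysis.** That noise limits selection bias is the theme of Dwork et al. (2015) and Russo and Zou (2016). Our proof uses the fact that a short message about a Gaussian sample carries little Fisher information (Barnes, Han and Özgür, 2020). The ensemble size in Theorem 3 comes from Blanc (2023). Theorem 4 uses a correlation attack in the spirit of Hardt and Ullman (2014).

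## 3 Problem Setting

Let $\mathcal X$ be finite. In round $t$ the agent picks $X_t$ from $\mathcal X_t\subseteq\mathcal X$. The sets are fixed in advance and have at most $K$ elements, where $K\ge2$. The reward is $Y_t=h(X_t)+\eta_{t,X_t}$, with $|h|\le1$. The variables $\eta_{t,x}$ are independent of one another and of the agent's randomness, and have laws $\nu_x$. With $x_t^*$ a best arm in $\mathcal X_t$, the regret is
$$R(T)=\sum_{t=1}^T\big(h(x_t^*)-h(X_t)\big).$$

The agent has a positive semidefinite kernel matrix $H$ on $\mathcal X$. We write $\phi(x)=H^{1/2}e_x$. For a neural model, $H$ is its tangent kernel at initialization. For a linear model, $H_{xx'}=x^\top x'$.

**Notations.** The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_V^2=v^\top Vv$. For a random vector, $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. We set $\ell=\log(2K)$. The letter $C$ denotes absolute constants that may change between occurrences. All maps are measurable, and ties are broken in a fixed order.

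## 4 Ensemble Sampling in Episodes

### 4.1 Unified Algorithm Framework

Member $j$ has a perturbation scale $\sigma_j$ and a prior function $P^j(x)=\phi(x)^\top p^j$, where $p^j$ is Gaussian. Its prediction $f_b^j$ in episode $b$ is $P^j$ plus a model trained on its labels. Training may use the member's own labels, its private randomness and the past messages defined below, and nothing else. Different members have independent randomness.

> **Algorithm 1.** For episodes $b=1,2,\dots$:
>
> 1. Draw $j_b$ uniformly from the current ensemble.
> 2. Member $j_b$ sends a *message* $o_b$. It consists of an available arm $x_b$ maximizing $f_b^{j_b}$, and at most one further bit.
> 3. Pull $x_b$ for $n_b$ rounds, where $n_b$ is a function of $o_1,\dots,o_b$. Let $\bar Y_b$ be the average reward.
> 4. Each member $j$ draws $g_b^j\sim\mathcal N(0,1)$, stores the label $W_b^j=\bar Y_b+\sigma_jg_b^j/\sqrt{n_b}-P^j(x_b)$, and updates its model.

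The normalized noise of episode $b$ is $\xi_b=\sqrt{n_b}\,(\bar Y_b-h(x_b))$. Member $j$ sees it only through $\xi_b+\sigma_jg_b^j$.

### 4.2 Ensemble Sampling with Commitment (Committed-ES)

Here $\mathcal X_t=\mathcal X$ and $|\mathcal X|=K$. The inputs are a norm bound $S\ge1$ and a confidence level $\delta\in(0,1)$.

**Stages.** Stage $i\ge0$ consists of the episodes $2^i\le b<2^{i+1}$. For these episodes set
$$q_b=\log\frac{16\cdot4^i}{\delta},\qquad \sigma_{(b)}^2=C_0\,q_b^{5/2}\sqrt{2^i\ell},\qquad \lambda_b=\frac{\sigma_{(b)}^2}{S^2},\qquad r_b=\lceil2000\,q_b\rceil,$$
where $C_0$ is a large absolute constant. The stage uses a new ensemble of $2^{i+1}$ members, with $\sigma_j=\sigma_{(b)}$ and $p^j\sim\mathcal N(0,S^2I)$. They first create labels for all earlier episodes as in Step 4.

**Training.** Let $f(x;\vartheta)$ be a network, where $\vartheta$ is the displacement of the weights from initialization and $f(x;0)=0$. Put $\varrho=20S\sqrt K$. Member $j$ predicts $P^j+f(\cdot\,;\vartheta)$, where $\vartheta$ is any stationary point of
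$$\frac12\sum_{a<b}n_a\big(f(x_a;\vartheta)-W_a^j\big)^2+\frac{\lambda_b}2\|\vartheta\|^2\qquad\text{on }\ \|\vartheta\|\le\varrho.$$
This means that for some Clarke subgradients $\dot f(x)\in\partial_\vartheta f(x;\vartheta)$ and some $\mu\ge0$,
$$(\lambda_b+\mu)\vartheta=\sum_{a<b}n_a\big(W_a^j-f(x_a;\vartheta)\big)\dot f(x_a),\tag{1}$$
with $\mu=0$ if $\|\vartheta\|<\varrho$. Every local minimizer qualifies. The extra bit of the message *flags* the episode when $\|\vartheta\|=\varrho$.

In the *ridge version*, the member minimizes the same loss over $f(x;\vartheta)=\phi(x)^\top\vartheta$ without a constraint, and no episode is flagged.

**Episode length.** Define
$$V_b=\lambda_bI+\sum_{a<b}n_a\phi(x_a)\phi(x_a)^\top,\qquad s_b(x)=\|\phi(x)\|_{V_b^{-1}}.$$
The algorithm keeps a cap $c$, initially $1$. A flagged episode has $n_b=1$. Otherwise
$$n_b=\min\{c,\lceil s_b(x_b)^{-2}\rceil\}.$$
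Call episode $b$ *informative* if $n_bs_b(x_b)^2\ge1$. The cap doubles after episode $b$ if the last $r_b$ episodes all used the current cap and none was informative.

**Remark 1.** The algorithm evaluates $s_b$ only at the chosen arm, which needs only the kernel values among $x_1,\dots,x_b$. It adds no bonus and eliminates no arm.

### 4.3 Ensemble Sampling with an Arbitrary Learner (Plain-ES)

A *learner* $\mathcal A$ is any map from a private random seed $\omega$ and a sequence of labeled arms to a function on $\mathcal X$. Stochastic gradient descent on a network of any size is an example.

Plain-ES runs Algorithm 1 with $n_b=1$ and one ensemble of $m$ members. They share the scale $\sigma$ and have $p^j\sim\mathcal N(0,100S^2I)$. Each draws a uniform sign $\varepsilon^j$ once, and predicts
$$f_t^j=P^j+\varepsilon^j\mathcal A\big(\omega^j;(X_a,\varepsilon^jW_a^j)_{a<t}\big).$$
The sign has no effect if negating the labels negates the learner's output. Arm sets may change between rounds.

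## 5 Theoretical Analysis

**Assumption 1 (Reward).** $h(x)=\phi(x)^\top\theta^*$ for some $\|\theta^*\|\le S$.

When $H\succ0$, this says only that $\mathbf h^\top H^{-1}\mathbf h\le S^2$, where $\mathbf h$ is the vector of mean rewards.

**Assumption 2 (Noise).** Each $\nu_x$ is centered and satisfies the log-Sobolev inequality $\mathrm{Ent}_{\nu_x}(\varphi^2)\le2\int(\varphi')^2d\nu_x$.

**Remark 2.** Assumption 2 is stronger than sub-Gaussianity. It holds for Gaussian noise of variance at most one. Bounded rewards satisfy it after the agent adds a standard Gaussian to each reward and rescales by a constant (Chen, Chewi and Niles-Weed, 2021).

### 5.1 The Square-Root Law

Consider the first $B$ episodes, and write $o=(o_b)_{b\le B}$ and $\xi=(\xi_b)_{b\le B}$. A message sequence $o$ determines the arms and episode lengths. Let $\nu_o$ be the product law that $\xi$ would have if that design were fixed in advance.

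**Theorem 1 (Square-root law).** *Suppose Assumption 2 holds, and condition on $j_1,\dots,j_B$. For each possible $o$, let $G_o:\mathbb R^B\to\mathbb R$ be $1$-Lipschitz. For every $q\ge2$, with probability at least $1-e^{-q}$,*
$$G_o(\xi)\le\int G_o\,d\nu_o+\Delta,\qquad \Delta=2+2\sqrt q+21q^2\Big((\ell+q)\sum_{b\le B}\sigma_{j_b}^{-2}\Big)^{1/2}.$$

**Remark 3.** For a common scale $\sigma\ge1$, the order $\sqrt B/\sigma$ cannot be improved. If $o_{b+1}=\operatorname{sign}(\xi_b+\sigma g_b^{j_{b+1}})$ and the noise is standard Gaussian, then $B^{-1/2}\sum_{b<B}o_{b+1}\xi_b$ has mean of this order.

### 5.2 Regret Bound of Committed-ES

**Assumption 3 (Network).** Each $f(x;\cdot)$ is locally Lipschitz and has gradient $\psi(x)$ at $0$. The matrix $H_{xx'}=\psi(x)^\top\psi(x')$ is positive definite. For all $x$, all $\|\vartheta\|\le\varrho$ and all $\dot f\in\partial_\vartheta f(x;\vartheta)$,
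$$\|\dot f-\psi(x)\|\le\sqrt{\lambda_{\min}(H)}/(80K).$$

This condition does not involve $T$. It holds at a finite width.

**Proposition 1.** *Let the arms be unit vectors, and let*
$$f(x;\vartheta)=N^{-1/2}\sum_{r=1}^Na_r\,\mathrm{ReLU}\big((w_r+\vartheta_r)^\top x\big).$$
*For $r\le N/2$, take $w_r=w_{r+N/2}\sim\mathcal N(0,I)$ independently and $a_r=-a_{r+N/2}=1$. Suppose $\mathbf H=\mathbb EH\succeq\lambda_0I$. If $N\ge CS^2K^7\lambda_0^{-3}\log(K/\delta)$, then with probability at least $1-\delta$, Assumption 3 holds and $\mathbf H/2\preceq H\preceq2\mathbf H$.*

Define the information gain and effective dimension by
$$\gamma_T=\max_{z_1,\dots,z_T\in\mathcal X}\log\det\Big(I+S^2\sum_t\phi(z_t)\phi(z_t)^\top\Big),\qquad \widetilde d=\frac{\log\det(I+TS^2H)}{\log(1+TKS^2)}.$$
Then $\gamma_T\le\widetilde d\log(1+TKS^2)$. This $\widetilde d$ is that of Sun et al., computed from $H$ at regularization $S^{-2}$. Under Proposition 1, replacing $H$ by $\mathbf H$ changes it by at most a factor of two.

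**Theorem 2 (Regret bound for Committed-ES).** *Suppose Assumptions 1–3 hold. With probability at least $1-\delta$, simultaneously for all $T\ge1$,*
$$R(T)\le C\log^{5/2}(2T/\delta)\,\big((\gamma_T+\log2T)\log2K\big)^{3/4}\sqrt T.$$
*On the same event, the number of episodes and the ensemble size up to round $T$ are at most $C\log(2T/\delta)(\gamma_T+\log2T)$. The ridge version satisfies the same bounds without Assumption 3.*

**Remark 4.** For neural bandits the regret is $\widetilde O(\widetilde d^{3/4}\sqrt T)$. For linear bandits with $\|x\|\le1$, it is $(d\log K)^{3/4}\sqrt T$ up to logarithms of $T$, $S$ and $1/\delta$. This is below both $d\sqrt{T\log K}$ and $d^{3/2}\sqrt T$ whenever $\log K<d$.

**Remark 5.** The proof also applies if every episode uses a new member. It therefore gives the same rate for perturbed-history exploration and linear Thompson sampling run with this schedule.

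### 5.3 Regret Bound of Plain-ES

Let $e_t^j(x)=\min\{2,|f_t^j(x)-h(x)|\}$. We measure prediction error at the pulled arms only:
$$\mathrm{Err}(T)=\sum_{t\le T}\Big(e_t^{j_t}(X_t)+\frac1m\sum_je_t^j(X_t)\Big),\qquad \mathrm{Est}(T)=\frac1m\sum_j\sum_{t\le T}e_t^j(X_t)^2.$$

**Theorem 3 (Regret bound for any learner).** *Suppose Assumptions 1 and 2 hold. Let $q=\log(8T)$, and take*
$$\sigma^2\ge Cq^{5/2}\sqrt{T\log2K},\qquad m\ge Cq\sqrt{T\min\{K,T\}}.$$
*Then for every learner,*
$$\mathbb ER(T)\le5\,\mathbb E\,\mathrm{Err}(T)+1\le10\sqrt{KT\,\mathbb E\,\mathrm{Est}(T)}+1.$$

**Remark 6.** There is no condition on width, step size or convergence of training. The learner only has to predict well despite the added noise. For example, $\mathbb E\,\mathrm{Est}(T)=\widetilde O(D\sigma^2)$ gives regret $\widetilde O(\sqrt{KD}\,T^{3/4})$ at the smallest admissible $\sigma$.

**Theorem 4 (Both thresholds are necessary).** *There is an absolute constant $c_0>0$ such that the following holds for all large $T$ and all $K\ge2$. Suppose*
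$$\sigma^2\le c_0\sqrt{T/\log T}\qquad\text{or}\qquad m\le c_0\sqrt{T\min\{K,T\}}/\log T.$$
*Then there are a learner and an instance, with $S=1$ and standard Gaussian noise, for which Plain-ES has $\mathbb E\,\mathrm{Err}(T)\le10$ and $\mathbb ER(T)\ge T/3$.*

The learner in Theorem 4 is designed to fail. It shows that a guarantee with smaller parameters must use some property of the training procedure.

## 6 Conclusion

The perturbation variance that ensemble sampling needs is at most about the square root of its number of draws. With rare draws, this gives regret $\widetilde O(\widetilde d^{3/4}\sqrt T)$ at a fixed finite width. With a draw in every round, it leads to sharp conditions for exploration with arbitrary learners.

Theorem 2 needs a fixed arm set, commitment and exact stationary points. We do not claim its rate for per-round redrawing, and we leave open whether the exponent $3/4$ is optimal for this family of algorithms.

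## A Proof of the Square-Root Law

### A.1 Preliminary Analysis

The log-Sobolev inequality tensorizes and is preserved by $1$-Lipschitz maps, so it holds for every $\nu_o$. It also implies that $1$-Lipschitz functions are $1$-sub-Gaussian (Ledoux, 2001, Chapter 5). By the variational formula for entropy, for $1$-Lipschitz $G$ and a law $Q$ with smooth positive density,
$$\int G\,dQ-\int G\,d\nu_o\le\sqrt{2\,\mathrm{KL}(Q\|\nu_o)}\le\Big(\int\Big\|\nabla\log\frac{dQ}{d\nu_o}\Big\|^2dQ\Big)^{1/2}.\tag{2}$$

For a Hilbert-space martingale $M$ started at zero, let $[M]=\sum_b\|M_b-M_{b-1}\|^2$. For $q\ge2$, Burkholder (1988) gives
$$q^{-1}\big\|[M]^{1/2}\big\|_{L^q}\le\|M_B\|_{L^q}\le q\big\|[M]^{1/2}\big\|_{L^q}.\tag{3}$$

### A.2 Technical Lemmas

Fix the indices $j_1,\dots,j_B$, and let $k_j$ be the number of times member $j$ is drawn. Call the randomness of member $j$ *consistent* with $(o,\xi)$ if, whenever $j_b=j$, it would send $o_b$ after the history $(o_{<b},\xi_{<b})$. For fixed $(o,\xi)$, let $\rho_j(o,\xi)$ be the probability of consistency. Put $\rho=\prod_j\rho_j$.

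**Lemma 1.** *The law of $(o,\xi)$ is $\rho(o,\xi)\,\nu_o(d\xi)$. Given $(o,\xi)$, the members are independent, and each has its original law conditioned on consistency. Moreover, $\mathbb E[1/\rho_j]\le e^{\ell k_j}$.*

*Proof.* Given all members' randomness, each message is determined by the past, and $\xi_b$ is then drawn from the $b$-th factor of $\nu_o$. The joint law is therefore the members' product law times $\nu_o(d\xi)$ times the product of the consistency indicators. This gives the first two claims, and the same holds for every prefix of the history.

Consequently, the conditional probability of the observed $o_b$ given $(o_{<b},\xi_{<b})$ is the factor by which $\rho_{j_b}$ changes in episode $b$. Its reciprocal has conditional mean at most the number of possible messages, which is at most $2K=e^\ell$. The quantity $1/\rho_j$ is a product of $k_j$ such reciprocals. ∎

**Lemma 2.** *The score $M=\nabla_\xi\log\rho(o,\xi)$ satisfies*
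$$\|M\|_{L^q}^2\le2q^4(\ell+q)\sum_b\sigma_{j_b}^{-2}.$$

*Proof.* Consistency depends on $\xi$ and $g^j$ only through $\xi+\sigma_jg^j$. Hence $\rho_j(o,\cdot)$ is a Gaussian convolution, and is either identically zero or smooth and positive. Differentiating the Gaussian density gives
$$\nabla_\xi\log\rho_j=\sigma_j^{-1}\,\mathbb E[g^j\mid o,\xi].$$

Let $U_b^j=\mathbb E[g^j\mid o_{\le b},\xi_{\le b}]$. By Lemma 1, this martingale moves only when $j_b=j$. Thus $M_b=\sum_jU_b^j/\sigma_j$ is a martingale with $M_B=M$ and $[M]=\sum_j\sigma_j^{-2}[U^j]$.

For any vector $v$, Jensen's inequality and Lemma 1 give $e^{\langle v,U_B^j\rangle}\le e^{\|v\|^2/2}/\rho_j$. Taking $v=U_B^j$ yields $\|U_B^j\|^2\le2\log(1/\rho_j)$. Markov's inequality gives
$$\mathbb P\big(\log(1/\rho_j)>\ell k_j+z\big)\le e^{-z}.$$
It follows that $\|U_B^j\|_{L^q}^2\le2k_j(\ell+q)$, where both sides vanish if $k_j=0$.

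Using (3), the triangle inequality in $L^{q/2}$, and (3) again,
$$\|M\|_{L^q}^2\le q^2\sum_j\sigma_j^{-2}\big\|[U^j]\big\|_{L^{q/2}}\le q^4\sum_j\sigma_j^{-2}\|U_B^j\|_{L^q}^2.$$
This proves the claim. ∎

### A.3 Proof of Theorem 1

Let $\bar G=\min\{\Delta,(G_o-\int G_o\,d\nu_o)_+\}$. It is $1$-Lipschitz in $\xi$, and $\int\bar G\,d\nu_o\le1$ because $G_o$ has variance at most one. By mollification we may treat it as smooth when applying (2).

Put $\kappa=2q/\Delta\le\sqrt q$, and define a law $Q$ for $(o,\xi)$ by $dQ/d\mathbb P\propto e^{\kappa\bar G}$. Since $dQ/d\mathbb P\le e^{2q}$,
$$(\mathbb E_Q\|M\|^2)^{1/2}\le(\mathbb E_Q\|M\|^q)^{1/q}\le e^2\|M\|_{L^q}.$$

Under $Q$ and given $o$, the density of $\xi$ with respect to $\nu_o$ is proportional to $\rho e^{\kappa\bar G}$. Its logarithmic gradient has norm at most $\|M\|+\kappa$. Apply (2) for each $o$ and average. Since $2\sqrt2e^2<21$, Lemma 2 gives
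$$\mathbb E_Q\bar G\le1+e^2\|M\|_{L^q}+\kappa\le\Delta/2.$$
Therefore
$$\log\mathbb Ee^{\kappa\bar G}=\kappa\,\mathbb E_Q\bar G-\mathrm{KL}(Q\|\mathbb P)\le q.$$
By Markov's inequality, $\mathbb P(\bar G=\Delta)\le e^{q-\kappa\Delta}=e^{-q}$. ∎

## B Proof of Regret Bound of Committed-ES

### B.1 Preliminary Analysis

Fix an episode $b$, and drop the subscript from $\sigma_{(b)},\lambda_b,q_b,V_b,s_b$. Write $\xi=(\xi_a)_{a<b}$ and $g^j=(g_a^j)_{a<b}$. Let $\Phi$ have rows $\sqrt{n_a}\,\phi(x_a)^\top$ for $a<b$, so that $V=\lambda I+\Phi^\top\Phi$. Let $\Pi$ be the orthogonal projection onto the range of $\Phi$, which has dimension at most $K$. Define
$$v_x=\frac{\Phi V^{-1}\phi(x)}{s(x)},\qquad Z_x^j=\frac{\phi(x)^\top V^{-1}(\lambda p^j+\sigma\Phi^\top g^j)}{\sigma s(x)}.$$
Then $\|v_x\|\le1$. For a fixed design, $Z_x^j$ is standard Gaussian, because $\lambda^2S^2I+\sigma^2\Phi^\top\Phi=\sigma^2V$. In the ridge version, an arm with $\phi(x)=0$ is predicted exactly, so concentration and optimism hold there trivially.

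Let $x^*$ be a best arm. Call episode $b$ *good* if it is unflagged and $f_b^{j_b}(x^*)\ge h(x^*)$.

### B.2 Technical Lemmas

The first lemma shows that the error caused by nonlinearity shrinks with $s(x)$. This is why the width need not grow with $T$.

**Lemma 3 (Stationary points).** *Every stationary point of member $j$ satisfies*
$$\|\vartheta\|\le2S+2\|p^j\|+S\|\Pi(\xi/\sigma+g^j)\|.\tag{4}$$
*If $\|\vartheta\|<\varrho$, then for all $x$,*
$$\big|f_b^j(x)-h(x)-s(x)\big(\sigma Z_x^j+\langle v_x,\xi\rangle\big)\big|\le2\sigma s(x).\tag{5}$$
*In the ridge version, (5) always holds.*

**Lemma 4 (Concentration and optimism).** *Let $\beta_b=C\sigma_{(b)}\sqrt{q_b\ell}$. With probability at least $1-\delta$, the following hold for all $b$.*

1. *If episode $b$ is unflagged, then $|f_b^{j_b}(x)-h(x)|\le\beta_bs_b(x)$ for all $x$.*
2. *If $b\ge r_b$, then one of the episodes $b-r_b+1,\dots,b$ is good.*

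### B.3 Regret Analysis

*Proof of Theorem 2.* Work on the event of Lemma 4. Let $B\le T$ be the episode containing round $T$, and let $\beta=\beta_B$.

Suppose the cap doubles from $c$ to $2c$. By Lemma 4, some good episode $a$ used the cap $c$ and was not informative. For this episode,
$$n_a=c,\qquad s_a(x_a)<c^{-1/2}.\tag{6}$$

**Number of episodes.** By (6), at most $1+\log_2T$ doublings precede episode $B$. Since $\lambda_b\ge S^{-2}$, each informative episode at least doubles $\det(I+S^2\sum_an_a\phi(x_a)\phi(x_a)^\top)$. So at most $\gamma_T/\log2$ of the first $B-1$ episodes are informative. Any $r_B$ consecutive ones contain an informative episode or trigger a doubling. Hence
$$B\le C\log(2T/\delta)\,(\gamma_T+\log2T).\tag{7}$$
The ensemble size is at most $2B$.

**Regret in one episode.** Suppose $n_b\ge2$. Then episode $b$ is unflagged, and its cap is $2c\ge n_b$ for some earlier cap $c$. Let $a<b$ be the good episode in (6). Optimism and greedy choice in episode $a$ give
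$$h(x^*)\le f_a^{j_a}(x_a)\le h(x_a)+\beta s_a(x_a).$$
Greedy choice in episode $b$, together with $s_b\le s_a$, gives
$$h(x_a)-\beta s_a(x_a)\le f_b^{j_b}(x_a)\le f_b^{j_b}(x_b)\le h(x_b)+\beta s_b(x_b).$$
By (6), $s_a(x_a)^2<2/n_b$. Also $s_b(x_b)^{-2}>n_b-1\ge n_b/2$. Therefore
$$h(x^*)-h(x_b)\le5\beta/\sqrt{n_b}.$$
This also holds when $n_b=1$, since every gap is at most $2$.

**Summation.** Let $n_b'\le n_b$ count the rounds of episode $b$ up to time $T$. By Cauchy–Schwarz,
$$R(T)\le5\beta\sum_{b\le B}\sqrt{n_b'}\le5\beta\sqrt{BT}\le Cq_B^{7/4}(B\ell)^{3/4}\sqrt T.$$
Substituting (7) and $q_B\le C\log(2T/\delta)$ finishes the proof. ∎

## C Proof of Technical Lemmas in Committed-ES

### C.1 Proof of Lemma 3

Drop the index $j$. Put $u^\circ=\theta^*-p$ and $\zeta=\xi+\sigma g$, so that
$$W_a=\phi(x_a)^\top u^\circ+\zeta_a/\sqrt{n_a}.$$
The ridge solution $\hat u$ satisfies $V(\hat u-u^\circ)=\Phi^\top\zeta-\lambda u^\circ$. Hence
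$$\phi(x)^\top(\hat u-u^\circ)=s(x)\big(\sigma Z_x+\langle v_x,\xi\rangle\big)-\lambda\phi(x)^\top V^{-1}\theta^*.\tag{8}$$
The last term has absolute value at most $\sqrt\lambda\,S\,s(x)=\sigma s(x)$. This proves (5) for the ridge version.

For the network, define $u\in\mathbb R^K$ by $f(x;\vartheta)=\phi(x)^\top u$ for all $x$. Then $f_b^j(x)-h(x)=\phi(x)^\top(u-u^\circ)$.

Let $J_0$ and $J$ have rows $\psi(x)^\top$ and $\dot f(x)^\top$, with $\dot f$ as in (1). By the mean value theorem for Clarke subgradients, $(f(x;\vartheta))_x=\bar J\vartheta$, where each row of $\bar J$ is a subgradient at a point of the segment $[0,\vartheta]$. Multiply $J_0,J,\bar J$ on the left by $H^{-1/2}$ to obtain $A_0,A,\bar A$. Assumption 3 gives
$$A_0A_0^\top=I,\qquad\|A-A_0\|,\ \|\bar A-A_0\|\le\epsilon:=\frac1{80\sqrt K}=\frac S{4\varrho}.$$

Define $\alpha$ by
$$(\lambda+\mu)\alpha=\Phi^\top\zeta-\Phi^\top\Phi(u-u^\circ).\tag{9}$$
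Equation (1) says that $\vartheta=A^\top\alpha$, so $u=\bar AA^\top\alpha$. Consequently
$$(1-\epsilon)\|\alpha\|\le\|\vartheta\|\le(1+\epsilon)\|\alpha\|,\qquad\|u-\alpha\|\le3\epsilon\|\alpha\|.\tag{10}$$

Take the inner product of (9) with $u-u^\circ$. Completing the square bounds the right side by $\|\Pi\zeta\|^2/4$. Since $\alpha^\top u\ge\frac34\|\alpha\|^2$ and $\mu\ge0$,
$$\tfrac34\|\alpha\|^2\le\|\alpha\|\|u^\circ\|+\frac{\|\Pi\zeta\|^2}{4\lambda}.$$
Thus $\|\alpha\|\le\frac43\|u^\circ\|+\|\Pi\zeta\|/\sqrt{3\lambda}$. With (10) and $\sqrt\lambda=\sigma/S$, this gives (4).

If $\|\vartheta\|<\varrho$, then $\mu=0$, and (9) gives $V(u-\hat u)=\lambda(u-\alpha)$. By (10),
$$\|u-\hat u\|_V\le\sqrt\lambda\,\|u-\alpha\|\le4\epsilon\varrho\sqrt\lambda=\sigma.$$
So $|\phi(x)^\top(u-\hat u)|\le\sigma s(x)$, and (5) follows from (8). ∎

### C.2 Proof of Lemma 4

Fix $b$ in stage $i$. We exclude seven events, each of probability at most $e^{-q_b}$. This suffices because $\sum_be^{-q_b}=\delta/8$.

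**Reward noise.** If episode $a$ is in stage $i-k$, then $q_b/q_a\le1+k$. Therefore
$$\sum_{a<b}\sigma_{(a)}^{-2}\le\frac{2^i}{\sigma^2}\sum_{k\ge0}2^{-k/2}(1+k)^{5/2}\le\frac{C2^i}{\sigma^2}.$$
Theorem 1 thus applies to the first $b-1$ episodes with
$$\Delta\le2+2\sqrt q+Cq^{5/2}\sqrt{2^i\ell}/\sigma\le\sigma,$$
provided $C_0$ is large.

The functions $-\langle v_{x^*},\xi\rangle$, $\max_x|\langle v_x,\xi\rangle|$ and $\|\Pi\xi\|$ are $1$-Lipschitz and are determined by the messages. Their means under $\nu_o$ are at most $0$, $\sqrt{2\ell}$ and $\sqrt K$. Outside three events, we obtain
$$\langle v_{x^*},\xi\rangle\ge-\sigma,\qquad\max_x|\langle v_x,\xi\rangle|\le\sqrt{2\ell}+\sigma,\qquad\|\Pi\xi\|\le\sqrt K+\sigma.\tag{11}$$

**Memorized perturbations.** Let $j=j_b$, and define $k_j$ and $\rho_j$ from the first $b-1$ episodes. The count $k_j$ is binomial with mean at most $1/2$. So $\mathbb P(k_j\ge k)\le2^{-k}/k!\le e^{-k}$ for integers $k\ge2$, and $k_j\le q$ outside a fourth event. By Lemma 1, $\log(1/\rho_j)\le\ell k_j+q$ outside a fifth.

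Given the indices, messages and noise, Lemma 1 also gives
$$\mathbb P\big(\max_x|Z_x^j|>z\big)\le2Ke^{-z^2/2}/\rho_j.$$
Outside a sixth event,
$$\max_x|Z_x^j|^2\le2\big(\ell+q+\log(1/\rho_j)\big)\le8q\ell.$$
Together with (5) and (11), this proves the first claim.

**Optimism.** Condition on the history before episode $b$, including all randomness of the members drawn so far, and suppose (11) holds. With probability at least $1/2$, member $j=j_b$ has not been drawn before. Its randomness is then independent of this history.

In that case $Z_{x^*}^j\ge3$ with probability above $0.0013$. By Gaussian concentration, both $\|p^j\|/S$ and $\|\Pi g^j\|$ are at most $\sqrt K+5$, except with probability $10^{-5}$. When these bounds hold, (4) gives
$$\|\vartheta\|\le S(4\sqrt K+18)<\varrho.$$
Then (5) and (11) show that the episode is good.

So every episode, conditionally on its past, is good or violates (11) with probability at least $1/2000$. The seventh event is that neither happens in any of the $r_b$ episodes ending at $b$. It has probability at most $e^{-r_b/2000}\le e^{-q_b}$. Violations of (11) are already excluded in all episodes, so the second claim follows. ∎

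### C.3 Proof of Proposition 1

Note that $\lambda_0\le1/2$, and let $\tau=\lambda_0/(38400K^2)$. Each $|w_r^\top x|$ is at most $\tau$ with probability at most $\tau$. By Hoeffding's inequality and the bound on $N$, with probability at least $1-\delta$:

- every entry of $H-\mathbf H$ has absolute value at most $\lambda_0/(2K)$;
- for every arm $x$, at most $2\tau N$ units have $|w_r^\top x|\le\tau$.

The first property gives the comparison of $H$ with $\mathbf H$, and $\lambda_{\min}(H)\ge\lambda_0/2$.

The $r$-th block of $\dot f-\psi(x)$ has norm at most $N^{-1/2}$, and it vanishes unless $|w_r^\top x|\le\|\vartheta_r\|$. At most $\varrho^2/\tau^2\le\tau N$ units have $\|\vartheta_r\|>\tau$. Hence
$$\|\dot f-\psi(x)\|^2\le3\tau\le\lambda_{\min}(H)/(80K)^2.\qquad∎$$

## D Proof of Regret Bound of Plain-ES

### D.1 Technical Lemmas

Fix a round $t$, and let $(o,\xi)$ describe the first $t-1$ rounds. Let $\pi_o(\xi)$ be the probability that a new, independent member trained on this history has $f_t(x_t^*)\ge h(x_t^*)$.

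**Lemma 5 (Optimism of a new member).** *Under the conditions of Theorem 3, $\pi_o(\xi)\ge0.4$ with probability at least $1-e^{-q}$.*

**Lemma 6 (Reuse of members).** *Let $z_1,\dots,z_m$ be i.i.d. with law $\mathcal D$. A deterministic analyst adaptively asks at most $T$ queries. Each query is a function with at most $K$ values, evaluated at $z_j$ for a fresh, uniform, hidden index $j$. The analyst then chooses a set $E$. If $q\ge2$ and $m\ge Cq\sqrt{T\min\{K,T\}}$, then with probability at least $1-e^{-q}$,*
$$\tfrac1m\#\{j:z_j\in E\}\ge\mathcal D(E)-0.15.$$

### D.2 Regret Analysis

*Proof of Theorem 3.* Condition on the whole noise table $(\eta_{a,x})$, and let $z_j$ be all the randomness of member $j$. Each pulled arm is then the answer to a query as in Lemma 6. Take $E$ to be the set of values of $z_j$ for which the member is optimistic at $x_t^*$, so that $\mathcal D(E)=\pi_o(\xi)$. By Lemmas 5 and 6, at least $m/4$ members are optimistic in round $t$, except with probability $2e^{-q}=1/(4T)$.

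Condition on the past and on all members, and suppose this event holds. Let $a^j$ be the greedy arm of member $j$. For an optimistic member $i$ and any member $j$, we have $h(x_t^*)\le f_t^i(a^i)$ and $f_t^j(a^i)\le f_t^j(a^j)$. Hence
$$h(x_t^*)-h(a^j)\le e_t^i(a^i)+e_t^j(a^i)+e_t^j(a^j).$$
Truncating the errors at $2$ is harmless, because the left side is at most $2$.

Average over all $j$ and all optimistic $i$. The conditional expected regret is at most five times the conditional mean of the $t$-th term of $\mathrm{Err}(T)$. The exceptional events cost at most $1/2$ in total. This proves the first inequality.

Let $p_x$ be the fraction of members with $a^j=x$, and let $\bar e_x^2=\frac1m\sum_je_t^j(x)^2$. Two applications of Cauchy–Schwarz give
$$\frac1m\sum_je_t^j(a^j)\le\sum_x\sqrt{p_x}\,\bar e_x\le\Big(K\sum_xp_x\bar e_x^2\Big)^{1/2}.$$
The other part of the $t$-th term has conditional mean at most $(\sum_xp_x\bar e_x^2)^{1/2}$. Summing over $t$ and applying Cauchy–Schwarz again proves the second inequality. ∎

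## E Proof of Technical Lemmas in Plain-ES

### E.1 Proof of Lemma 5

First fix the design $o$. With $D=h-P$ and $\zeta=\xi+\sigma g$, a member's error is
$$f_t-h=-D+\varepsilon\mathcal A\big(\omega;(x_a,\varepsilon(D(x_a)+\zeta_a))_{a<t}\big).$$
It changes sign when $(\varepsilon,D,\zeta)$ does. If $(D,\zeta)$ had the symmetric law of $(-P,\sigma g)$, the member would therefore be optimistic with probability at least $1/2$.

The total variation distance between $h-P$ and $-P$ is at most $1/(10\sqrt{2\pi})<0.04$. For $\xi\sim\nu_o$ and an independent copy $\xi'$, sub-Gaussianity gives
$$1+\chi^2(\xi+\sigma g\,\|\,\sigma g)=\prod_{a<t}\mathbb Ee^{\xi_a\xi_a'/\sigma^2}\le\prod_{a<t}\mathbb Ee^{\xi_a^2/(2\sigma^4)}\le(1-\sigma^{-4})^{-T/2}.$$
Since $\sigma^4\ge CT$, these two laws are within $0.01$ in total variation. Hence $\int\pi_o\,d\nu_o\ge0.45$ for every $o$.

The function $\pi_o$ is the convolution of a $[0,1]$-valued function with $\mathcal N(0,\sigma^2I)$, so $\sigma\pi_o$ is $1$-Lipschitz. Apply Theorem 1 to $G_o=-\sigma\pi_o$. The condition on $\sigma$ gives $\Delta\le\sigma/20$, and the claim follows. ∎

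### E.2 Proof of Lemma 6

If $K\ge T$, condition on the indices. At least $0.95m$ points are never queried, and they are independent of $E$. Hoeffding's inequality gives the claim.

For $K<T$, we use the following theorem of Blanc (2023). For an i.i.d. sample of size $n$, the mutual information between the sample and the answers to $T$ such queries is at most $4T(K-1)/n$. We also follow his method of boosting the success probability. The analyst can use only finitely many queries and sets, so we may assume the sample space is finite.

Let $r=\lceil q\rceil$. Split the points into $20r$ groups whose sizes differ by at most one, and condition on the group receiving each query. Say that a group *fails* if its fraction in $E$ is below $\mathcal D(E)-0.05$.

For a fixed $E$, a group of size $n$ fails with probability at most $e^{-n/200}$. By data processing for relative entropy, any analyst querying that group alone makes it fail with probability at most
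$$\frac{4TK/n+\log2}{n/200}\le10^{-3},$$
since $n\ge C\sqrt{KT}$.

A group's *record* is its list of queries and answers. Its *value* is the largest conditional probability of failure given the record, over all adaptive continuations to at most $T$ queries and all choices of $E$. The initial value is at most $10^{-3}$, and a further query does not increase the value in expectation.

Given all records, the groups are independent, and the law of each is determined by its own record. So the product of the values of any $r$ groups is a supermartingale. At the end, it bounds the conditional probability that all $r$ fail. Thus at least $r$ groups fail with probability at most
$$\binom{20r}{r}10^{-3r}\le(20e/1000)^r\le e^{-q}.$$
Otherwise the failing groups contain at most $0.1m$ points, which proves the claim. ∎

## F Proof of the Lower Bound

*Proof of Theorem 4.* Let $n=\lfloor T/2\rfloor$, and let $k\le K/2$ be a positive integer chosen below.

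**Instance.** There are $2k$ null arms $(u,y)\in\{1,\dots,k\}\times\{\pm1\}$ with mean reward $0$, and one arm $\star$ with mean reward $1$. Take $H=e_\star e_\star^\top$, so the priors vanish on null arms. The first $n+1$ rounds offer all null arms. Later rounds offer $(1,1)$ and $\star$.

**Learner.** Its seed consists of independent uniform tags $u_1,\dots,u_n\in\{1,\dots,k\}$. Denote the labels it receives by $w_1,w_2,\dots$.

- After $a$ examples, with $1\le a\le n$, it predicts $y\operatorname{sign}(w_a)/T$ at $(u_a,y)$.
- After more than $n$ examples, it predicts at $\star$ the mean label of $\star$, if there is one. Otherwise it predicts $-20\sqrt{\log T}\operatorname{sign}(O)$ there. Writing $X_{a+1}=(u_a',y_a)$, the statistic is
$$O=\sum_{a\le n}\mathbf 1\{u_a'=u_a\}\,y_a\operatorname{sign}(w_a).$$

All other predictions are zero.

**Each member learns its sign.** Put $\zeta_a^j=\xi_a+\sigma g_a^j$. For $1\le a\le n$, the acting member $i=j_{a+1}$ pulls $(u_a^i,\operatorname{sign}\zeta_a^i)$. For a fixed member $j$, we therefore have $\varepsilon^jO^j=\sum_{a\le n}\chi_a$, where
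$$\chi_a=\mathbf 1\{u_a^{j_{a+1}}=u_a^j\}\operatorname{sign}(\zeta_a^{j_{a+1}})\operatorname{sign}(\zeta_a^j).$$
These variables are i.i.d. Their mean and second moment are
$$\mu=\frac1m+\Big(1-\frac1m\Big)\frac2{\pi k}\arcsin\frac1{1+\sigma^2},\qquad v=\frac1m+\Big(1-\frac1m\Big)\frac1k.$$
Since $\mu\le v$, Bernstein's inequality gives $\mathbb P(\varepsilon^jO^j\le0)\le\exp(-n\mu^2/(4v))$.

If the condition on $\sigma$ holds, take $k=1$, which gives $v/\mu^2\le\pi^2(1+\sigma^2)^2/4$. If the condition on $m$ holds, take $k=\lfloor K/2\rfloor$, which gives $v/\mu^2\le m+3m^2/K$. In both cases the probability is at most $T^{-2}$, for small $c_0$ and large $T$.

**The best arm is never pulled.** We have $\mathbb P(P^j(\star)\ge20\sqrt{\log T})\le T^{-2}$. The indices drawn after round $n+1$ are independent of the first $n+1$ rounds and of the priors. So with probability at least $1-2/T$, every member drawn later predicts a negative value at $\star$ and zero at $(1,1)$.

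On this event, $R(T)=T-n-1$ and $\mathrm{Err}(T)\le2$. We always have $\mathrm{Err}(T)\le4T$, and both claims follow. ∎
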